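# A folk theorem for multiobjective optimal control of the Poisson equation with narrow two-sided state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized Nash games governed by the Poisson equation on a convex polyhedral domain in dimension $d\in\{2,3\}$. The only sources are the controls, which act on disjoint regions and take values in intervals around zero. The players share the state constraint $|y|\le\varepsilon$, where $\varepsilon>0$ is small. Suppose first that two regions have a flat piece of boundary in common. We prove that every feasible control is within $L^2$-distance $C\varepsilon^{d/4}$ of a control from which no player can deviate, and which is therefore an equilibrium for all objective functions. This order is optimal for such controls if the regions cover the domain. For strictly convex objectives, the equilibrium set is not closed. We then consider tracking objectives in which two targets satisfy a sign condition, each on one ball. Every feasible control whose state agrees with that of the variational equilibrium near these two balls is a strong limit of KKT points and of exact finite element equilibria.

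**Keywords:** generalized Nash equilibrium, elliptic optimal control, state constraints, folk theorem, unique continuation, finite elements

## 1. Introduction

When several agents control one partial differential equation and share constraints on its state, their interaction is usually modeled as a generalized Nash equilibrium problem (GNEP). The equilibria are meant to single out the feasible controls that noncooperative players may choose, and discretization is meant to approximate them. We show that both expectations can fail on almost the whole feasible set of the standard elliptic model.

Existence of equilibria for such games was proved by Hintermüller and Surowiec (2013), assuming that each player has a uniformly strictly feasible response to all strategies of the others. Variational equilibria, where all players have the same multiplier, are treated in Hintermüller, Surowiec and Kämmler (2015) and in Dreves and Gwinner (2016). Our starting point is Dreves (2016), who considers arbitrary finite element equilibria and proves that their limits are equilibria. The critical hypothesis there, called (H10), is a lower semicontinuity property of the individual feasible sets. It is stated to hold for examples with disjoint control regions and at most one state bound.

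Kanzow and Steck (2019) obtain a related continuity property from Robinson's constraint qualification for the individual problems. Bongarti and Hintermüller (2026) stress that lower semicontinuity is hard to verify even for elliptic equations, and they prove existence without it. These works do not determine how large the equilibrium set is, or which limits occur if the regularity assumptions fail.

In finite dimensions, continua of equilibria are familiar, see Dorsch, Jongen and Shikhman (2013), and so are inefficient equilibria, see Kulkarni (2019). A shared equality constraint can even make all feasible points equilibria. Our shared constraint $|y|\le\varepsilon$, however, has a Slater point. For the Poisson equation with box-constrained controls on disjoint regions, and for small $\varepsilon$, we prove the following.

- If two regions have a flat interface, then for arbitrary objectives the Hausdorff distance in $L^2$ between the equilibrium set and the feasible set is $O(\varepsilon^{d/4})$ (Theorem 1). The diameter of the feasible set stays bounded away from zero. Moreover, (H10) fails, and for strictly convex objectives no approximation scheme has exactly the equilibria as its strong accumulation points (Corollary 1).
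- Suppose the objectives are of tracking type, and each of two targets has one sign on a sphere in its player's region and the opposite sign at a point inside. Then, away from these two balls, feasibility is the only restriction on limits of KKT points and of exact discrete equilibria (Theorem 2).

We borrow the name "folk theorem" from repeated games, where the equilibrium payoffs fill the feasible and individually rational set as the players become patient, see Fudenberg and Maskin (1986).

Our mechanism is the following. Let the state equal its upper bound on the boundary of a small region and its lower bound at an inner point. By the maximum principle, a player who cannot increase his control in this region cannot change the state there. By unique continuation, this imposes infinitely many linear equations on his deviations. A suitable use of the control bounds on a set of small measure then excludes all deviations. The last step adapts an idea from quasiconformal mapping theory: the criterion of Reich (1981) for unique extremality, and its combination with Runge-type approximation by Božin et al. (1998).

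Section 2 introduces the problem and its discretization. Section 3 treats arbitrary objectives, Section 4 treats KKT points and discrete equilibria, and Section 5 concludes.

## 2. The multiobjective control problem and its discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be open, bounded, convex and polyhedral. Let $N\ge2$, and let $B_1,\dots,B_N\subset\Omega$ be nonempty, open and pairwise disjoint. For constants $l_\nu<0<r_\nu$ we set
$$U^\nu_{ad}:=\{u^\nu\in L^2(B_\nu)\mid l_\nu\le u^\nu\le r_\nu\}.$$
The smallest and the largest of the numbers $|l_\nu|,r_\nu$ are denoted by $m$ and $M$. Controls are extended by zero, and $u=(u^1,\dots,u^N)=(u^\nu,u^{-\nu})$ is identified with $\sum_\nu u^\nu$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2$. Distances between controls refer to this norm.

Let $G$ be the inverse of $-\Delta$ with zero boundary values, so that the state is $y=Gu$. For $\varepsilon>0$ define
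$$\mathcal F:=\Big\{u\in\prod_\nu U^\nu_{ad}\ \Big|\ |Gu|\le\varepsilon\text{ in }\Omega\Big\},\qquad X^\nu(u^{-\nu}):=\{v\mid (v,u^{-\nu})\in\mathcal F\}.$$
Player $\nu$ solves
$$\min_{u^\nu}J^\nu(Gu,u^\nu)\quad\text{s.t.}\quad u^\nu\in X^\nu(u^{-\nu}).\tag{1}$$
The set of all $u\in\mathcal F$ that solve these $N$ problems simultaneously is the equilibrium set $\mathcal E$.

**Definition 1** *A control $u\in\mathcal F$ is called rigid if $X^\nu(u^{-\nu})=\{u^\nu\}$ for all $\nu$. The set of rigid controls is denoted by $\mathcal R$.*

Clearly $\mathcal R\subseteq\mathcal E$ for any objectives. The control $0$ is a Slater point of $\mathcal F$. Controls that oscillate fast enough between $-m$ and $m$ are feasible, so the diameter of $\mathcal F$ is at least $2m|\bigcup_\nu B_\nu|^{1/2}$ for every $\varepsilon$.

We use standard elliptic theory, see Gilbarg and Trudinger (2001) and Grisvard (1985). The operator $G$ is bounded from $L^2(\Omega)$ to $H^2(\Omega)$ and compact into $C_0(\Omega)$. By duality it extends to finite measures, and it maps weak* convergent sequences to sequences converging in $L^2(\Omega)$. For concentric balls $A'\Subset A$ we have
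$$\|w\|_{W^{2,t}(A')}\le C\big(\|\Delta w\|_{L^t(A)}+\|w\|_{L^1(A)}\big),\qquad t=2,4,\tag{2}$$
where $C$ grows at most polynomially in the reciprocal of the difference of the radii. Recall that $W^{2,4}(A')$ embeds compactly in $C^1(\overline{A'})$.

There is a constant $C_0$, independent of $\varepsilon$, with
$$|\nabla Gu|\le C_0\sqrt\varepsilon\quad\text{in }\Omega\qquad\forall u\in\mathcal F.\tag{3}$$
To see this, let $t$ be the distance to a supporting hyperplane of $\Omega$. The maximum principle gives $|Gu|\le(1+M)\sqrt\varepsilon\,t-Mt^2/2$ on $\Omega\cap\{t<\sqrt\varepsilon\}$. Hence $|Gu(x)|\le(1+M)\sqrt\varepsilon\operatorname{dist}(x,\partial\Omega)$. Now apply the interior gradient estimate on the ball of radius $\min\{\sqrt\varepsilon,\operatorname{dist}(x,\partial\Omega)\}$ around $x$.

For $y\in C_0(\Omega)$ with $|y|\le\varepsilon$, the normal cone to the state constraint is
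$$\mathcal N(y):=\{\mu\mid\langle\mu,y\rangle=\varepsilon|\mu|(\Omega)\}.$$
It consists of the finite measures whose positive part is concentrated on $\{y=\varepsilon\}$ and whose negative part is concentrated on $\{y=-\varepsilon\}$. The relation $\mu\in\mathcal N(y)$ is preserved under uniform convergence of $y$ and weak* convergence of $\mu$.

For the discretization, let $G_h$ be the Galerkin solution operator for continuous piecewise linear elements on quasi-uniform triangulations. Then $G_h\to G$ in the operator norm from $L^2(\Omega)$ to $C_0(\Omega)$, and dually from measures to $L^2(\Omega)$, see Casas (1985). Let $U^\nu_{ad,h}\subset L^2(\Omega)$ be closed, convex and uniformly bounded sets that contain $0$ and converge to $U^\nu_{ad}$ in the sense of Mosco. That is, every element of $U^\nu_{ad}$ is a strong limit of elements of $U^\nu_{ad,h}$, and all weak accumulation points lie in $U^\nu_{ad}$. This covers the piecewise linear controls used in Dreves (2016).

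We define $\mathcal F_h$ and $X_h^\nu$ as above, with the state $y_h=G_h\sum_\nu u_h^\nu$. The state constraint then only has to be imposed at the nodes. Discrete controls are regarded as tuples in $L^2(\Omega)^N$. The hypothesis of Dreves (2016) reads:

**(H10)** If $v\in X^\nu(u^{-\nu})$, $u_h^{-\nu}\rightharpoonup u^{-\nu}$ and $X_h^\nu(u_h^{-\nu})\neq\emptyset$, then there are $v_h\in X_h^\nu(u_h^{-\nu})$ with $v_h\to v$.

## 3. The relation of the equilibria and the feasible set

The objectives are arbitrary in this section. From Lemma 2 on, we assume that two players are neighbors:

**(A1)** A hyperplane through the center of some ball $A_0\Subset\Omega$ divides it into two open half balls, one contained in $B_1$ and the other in $B_2$.

The regions in all three examples of Dreves (2016) satisfy (A1). We begin with an approximation lemma, which rests on the duality between unique continuation and Runge approximation, see Lax (1956).

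**Lemma 1** *Let $B,W\subseteq\Omega$ be open, let $W$ be connected, and let $O\subseteq W\setminus B$ be nonempty and open. Let $q\in L^2(B)$ agree on $B\setminus W$ with $G\tau$ for some $\tau\in C_c^\infty(W)$. Then there are $\sigma_k\in C_c^\infty(O)$ and measurable sets $E_k\subseteq B\cap W$ such that*
$$|E_k|\to0\qquad\text{and}\qquad\|G\sigma_k-q\|_{L^2(B\setminus E_k)}\to0.$$

*Proof.* Let $\delta>0$. By the density of uniformly continuous functions and Vitali's covering theorem, there are finitely many disjoint closed balls $K_i\subset B\cap W$ and constants $c_i$ such that $E:=(B\cap W)\setminus\bigcup K_i$ has measure less than $\delta$ and $\sum_i\|q-c_i\|^2_{L^2(K_i)}<\delta^2$. Since $d\ge2$, the set $W':=W\setminus\bigcup K_i$ is connected. It contains $O$ and is disjoint from $B\setminus E$.

Add to $G\tau$ a function from $C_c^\infty(W)$ so that the sum equals $c_i$ near each $K_i$. This sum has the form $G\tau'$ with $\tau'\in C_c^\infty(W')$, and $\|G\tau'-q\|_{L^2(B\setminus E)}<\delta$.

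Let $\phi\in L^2(B\setminus E)$ be orthogonal to $G\sigma$ for all $\sigma\in C_c^\infty(O)$. Then $G\phi$ vanishes on $O$. It is harmonic in $W'$, so it vanishes on $W'$, and $(\phi,G\tau')=(G\phi,\tau')=0$. Hence $G\tau'$ lies in the closure of these functions $G\sigma$ in $L^2(B\setminus E)$. □

Let $A_0$ be centered at the origin, and let $H_1,H_2$ be the open half spaces with $A_0\cap H_j\subseteq B_j$. Let $r$ be the function equal to $r_j$ on $H_j$. We next construct the regions in which the state will pass from one bound to the other.

**Lemma 2** *For $j=1,2$ there are an open ball $S_j\subset H_j$, touching $\partial H_j$ at a point $a_j$, and a compactly supported function $w_j\in W^{2,4}(\mathbb R^d)$ with $w_j\ge0$ and $\max w_j=2$, such that $\omega_j:=\{w_j>0\}$ has the following properties:*

*(a) $\omega_j$ is connected and contains $S_j$, $|\partial\omega_j|=0$, and $\bar\omega_j$ is star-shaped with respect to $a_j$;*

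*(b) $\Delta w_j=l_j$ in $S_j$ and $\Delta w_j=r$ a.e. in $\omega_j\setminus S_j$;*

*(c) $\bar\omega_1$ and $\bar\omega_2$ lie in disjoint open balls.*

*Proof.* Let $S\subset H_j$ be a ball touching $\partial H_j$ at $0$. Set $g=l_j$ on $S$ and $g=r$ elsewhere. Let $w_0\ge0$ be the compactly supported radial function whose Laplacian is $l_j$ in $S$, is $m$ in the adjacent concentric shell of volume $|l_j||S|/m$, and is zero elsewhere. Then $\Delta w_0\le g$.

On a ball containing $\operatorname{supp}w_0$ in its interior, consider the obstacle problem with zero boundary values,
$$w\ge0,\qquad\Delta w\le g,\qquad\Delta w=g\ \text{ on }\omega:=\{w>0\}.$$
It has a solution $w\in W^{2,4}$, see Kinderlehrer and Stampacchia (1980, Chapter IV). The function $w-w_0$ is subharmonic where it is positive, so $w\le w_0$. Thus the extension of $w$ by zero solves the problem in $\mathbb R^d$.

Since $w$ is nonnegative and strictly superharmonic in $S$, we have $S\subseteq\omega$. On a component of $\omega$ that misses $S$, it would be subharmonic with zero boundary values. Hence $\omega$ is connected.

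For $\lambda\ge1$ we have $g(\lambda x)\ge g(x)$, because $\lambda x\in S$ implies $x\in S$. Therefore $\lambda^{-2}w(\lambda x)-w(x)$ is subharmonic where it is positive, and so it is nonpositive. This shows that $\bar\omega$ is star-shaped with respect to $0$.

Near a point $x\in\partial\omega\setminus\bar S$ we have $m\le g\le M$. The nondegeneracy and growth estimates for the obstacle problem, see Blank (2001), give for small $t$
$$\max_{|x'-x|\le t}w(x')\ge\frac{mt^2}{2d},\qquad\max_{|x'-x|\le2t}|\nabla w(x')|\le Ct.$$
So the ball of radius $2t$ around $x$ contains a ball of radius $ct$ that lies in $\omega$. Thus $x$ is not a density point of $\partial\omega$, and $|\partial\omega|=0$ follows.

Finally, a rescaling $\lambda^{-2}w(\lambda\,\cdot)$ with $\lambda>0$ makes the maximum equal to $2$, and translations along the hyperplane yield (c). □

Choose $Z\in C_c^\infty(\mathbb R^d)$ with $0\le Z\le1$, $|\Delta Z|\le m/2$ and $\{Z=1\}=\bar\omega_1\cup\bar\omega_2$. For instance, multiply a slowly varying cutoff function by $1-t\vartheta$, where $\vartheta\ge0$ is smooth with zero set $\bar\omega_1\cup\bar\omega_2$ and $t>0$ is small. Put
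$$Y_\varepsilon(x):=\varepsilon\,(Z-w_1-w_2)(x/\sqrt\varepsilon).$$
From now on, $\omega_j,S_j,a_j$ denote the objects of Lemma 2 multiplied by $\sqrt\varepsilon$. We set $L:=\bar\omega_1\cup\bar\omega_2$ and define the closed convex set
$$\mathcal K:=\{u\in\mathcal F\mid Gu=Y_\varepsilon\text{ on }L\}.$$
We call $u\in\mathcal K$ *strict* if $|Gu|<\varepsilon$ outside $L$ and each $u^\nu$ is bounded away from $l_\nu$ and $r_\nu$ on $B_\nu\setminus L$.

**Lemma 3** *There are $C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $u\in\mathcal F$, there is a strict $\hat u\in\mathcal K$ with $\|\hat u-u\|\le C\varepsilon^{d/4}$.*

*Proof.* Let $\varphi\ge0$ be smooth, with $\varphi=0$ for $|x|\le1$ and $\varphi=|x|$ for $|x|\ge2$. Let $\chi\in C_c^\infty(A_0)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $0$. Choose $T\ge1$ with $\operatorname{supp}Z\subset\{|x|<T\}$. With $y=Gu$ define
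$$\eta(x):=\chi(x)e^{-\varphi(x/(T\sqrt\varepsilon))},\qquad\hat y:=Y_\varepsilon+(1-\varepsilon)(1-\eta)y,\qquad\hat u:=-\Delta\hat y.$$
For small $\varepsilon$ we have $\eta=1$ and $\hat y=Y_\varepsilon$ on $\{|x|\le T\sqrt\varepsilon\}$, so all required inequalities hold there.

Outside this ball, $|\hat y|\le(1-\varepsilon)\varepsilon$ and
$$\hat u=(1-\rho)u+(1-\varepsilon)(2\nabla\eta\cdot\nabla y+y\Delta\eta),\qquad\rho:=\varepsilon+(1-\varepsilon)\eta.$$
The last bracket is supported in $A_0$. By (3),
$$|2\nabla\eta\cdot\nabla y+y\Delta\eta|\le\frac CT\eta+Ce^{-c/(T\sqrt\varepsilon)}\le\frac m2(\eta+\varepsilon),$$
if we first fix $T$ large and then take $\varepsilon$ small. The function $(1-\rho)u$ has distance at least $m\rho$ from the control bounds. Hence $\hat u$ has distance at least $m\rho/2\ge m\varepsilon/2$ from them, and it is a strict element of $\mathcal K$. Finally, $|\hat u-u|\le C(\eta+\varepsilon)$ and $\|\eta\|\le C\varepsilon^{d/4}$. □

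We take $\varepsilon_0$ so small that the rescaled balls from Lemma 2(c) lie in $A_0$. The main step is the following.

**Proposition 1** *Let (A1) hold and $\varepsilon\le\varepsilon_0$. Then $\mathcal R$ contains a dense $G_\delta$ subset of $\mathcal K$.*

*Proof.* *Step 1.* Let $u\in\mathcal K$, $j\in\{1,2\}$, $\nu\ne j$ and $v\in X^\nu(u^{-\nu})$. We claim that
$$e:=G(v-u^\nu)=0\quad\text{in }\omega_j.\tag{4}$$
On $\omega_j\cap B_\nu$ we have $u^\nu=r_\nu\ge v$, so $e$ is subharmonic in $\omega_j$. Since $Gu=\varepsilon$ on $\partial\omega_j$, feasibility gives $e\le0$ there. At some point of $\omega_j$ we have $Gu=-\varepsilon$ and hence $e\ge0$. The strong maximum principle proves (4).

*Step 2.* Fix a player $\nu$ and $\zeta\in C_c^\infty(B_\nu\setminus L)$, and let
$$\gamma(u):=\max\{(\zeta,v-u^\nu)\mid v\in X^\nu(u^{-\nu})\}\ge0.$$
As $\mathcal F$ is weakly compact, $\gamma$ is upper semicontinuous. Thus $\{\gamma<\delta\}$ is open in $\mathcal K$ for every $\delta>0$. We show that it is dense. Convex combinations with a strict element show that the strict elements are dense in $\mathcal K$, so it suffices to approximate a strict $u$.

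Choose $j\in\{1,2\}\setminus\{\nu\}$ and a ball $O\Subset S_j$. The set $L\cap\bar B_\nu$ is empty for $\nu\ge3$. For $\nu\le2$ it consists of two star-shaped compact sets in disjoint balls. In both cases its complement in $\Omega$ is connected. Hence there is a connected open set $W\Subset\Omega\setminus(L\cap\bar B_\nu)$ that contains $O$ and $\operatorname{supp}\zeta$.

Lemma 1 with $B=B_\nu$, $q=\zeta$ and $\tau=0$ provides $\sigma_k$ and $E_k$. Define
$$b_k:=\begin{cases}r_\nu-u^\nu&\text{on }E_k\cap\{\zeta>G\sigma_k\},\\ l_\nu-u^\nu&\text{on }E_k\cap\{\zeta\le G\sigma_k\},\\0&\text{elsewhere.}\end{cases}$$
Then $b_k\to0$ in $L^4(\Omega)$. So $e_k:=Gb_k$ tends to zero uniformly in $\Omega$ and in $C^1(\bar A_0)$.

The compact set $\overline{W\cap B_\nu}$ misses $L$. Choose $\xi\in C_c^\infty(A_0)$ that equals $1$ near $L$ and $0$ near this set. The state $Gu+(1-\xi)e_k$ belongs to the control
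$$u_k:=u+b_k+2\nabla\xi\cdot\nabla e_k+e_k\Delta\xi.$$
The last two terms tend to zero uniformly and vanish on $L$, on $E_k$ and outside $A_0$. Since $u$ is strict, $u_k\in\mathcal K$ for large $k$. Moreover, $u_k\to u$.

Let $v\in X^\nu(u_k^{-\nu})$. By (4) we have $(G\sigma_k,v-u_k^\nu)=0$. By the choice of $b_k$, we have $(\zeta-G\sigma_k)(v-u_k^\nu)\le0$ on $E_k$. Therefore
$$(\zeta,v-u_k^\nu)=(\zeta-G\sigma_k,v-u_k^\nu)\le2M|\Omega|^{1/2}\|\zeta-G\sigma_k\|_{L^2(B_\nu\setminus E_k)}.$$
Thus $\gamma(u_k)\to0$, which proves the density.

*Step 3.* For each $\nu$, let $\zeta$ run through a countable dense subset of $L^2(B_\nu\setminus L)$ consisting of test functions, and let $\delta=1,\frac12,\frac13,\dots$ By Baire's theorem, all $u$ in a dense $G_\delta$ subset of $\mathcal K$ satisfy
$$v=u^\nu\ \text{ a.e. outside }L\qquad\forall v\in X^\nu(u^{-\nu}),\ \forall\nu.$$
We show that such a $u$ is rigid. Nothing remains to be proved for $\nu\ge3$, and by symmetry it suffices to consider $\nu=1$.

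Let $v\in X^1(u^{-1})$ and $e=G(v-u^1)$. By (4), $e$ and $v-u^1$ vanish in $\omega_2$. As $|\partial\omega_j|=0$, the function $v-u^1$ vanishes a.e. outside $\omega_1\cap H_1$. So $e$ is harmonic in the connected set $\Omega\setminus(\bar\omega_1\cap\bar H_1)$, which contains $\omega_2$, and hence $e=0$ there. In particular, $e\in C^1$ has compact support, $e(a_1)=0$ and $\nabla e(a_1)=0$.

Let $S_1$ have center $x_0$ and radius $t$, and consider its Poisson kernel
$$p(x):=\frac{t^2-|x-x_0|^2}{|x-a_1|^d}.$$
It is harmonic in $\mathbb R^d\setminus\{a_1\}$, positive in $S_1$ and negative outside $\bar S_1$. Apply Green's formula outside the ball of radius $\rho$ around $a_1$. On its boundary, $p=O(\rho^{1-d})$, $\nabla p=O(\rho^{-d})$, $e=o(\rho)$ and $\nabla e=o(1)$. Letting $\rho\to0$ yields
$$\int p\,(v-u^1)\,dx=0.$$
The integrand is nonnegative, because $u^1=l_1$ in $S_1$ and $u^1=r_1$ in $(\omega_1\cap H_1)\setminus S_1$. Hence $v=u^1$. □

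We can now prove the folk theorem.

**Theorem 1** *Let (A1) hold. There are $C,\varepsilon_0>0$, independent of the objectives, such that*
$$\sup_{u\in\mathcal F}\operatorname{dist}(u,\mathcal E)\le\sup_{u\in\mathcal F}\operatorname{dist}(u,\mathcal R)\le C\varepsilon^{d/4}\qquad\forall\varepsilon\le\varepsilon_0.$$
*If the $B_\nu$ cover $\Omega$ up to a null set, then there is a $c>0$ with $\sup_{u\in\mathcal F}\operatorname{dist}(u,\mathcal R)\ge c\,\varepsilon^{d/4}$ for all small $\varepsilon$.*

*Proof.* The upper bound follows from Lemma 3 and Proposition 1.

For the lower bound, put $s=\sqrt\varepsilon$ and $\kappa=1/(2C_0)$. By (3), an active point of a feasible state has distance at least $2\kappa s$ from $\partial\Omega$ and from all active points of the opposite sign. Let $\eta\in C_c^\infty(\Omega)$ equal $1$ where $\operatorname{dist}(x,\partial\Omega)\ge\kappa s$, with $|D^k\eta|\le Cs^{-k}$ for $k\le2$. Define
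$$y^0:=\beta\varepsilon\eta\sum_{i=1}^d\cos(x_i/s),\qquad u^0:=-\Delta y^0.$$
For a small fixed $\beta>0$ we have $u^0\in\mathcal F$ and $|u^0|\le m/2$. Assume that, along a sequence $\varepsilon\to0$, there are $u\in\mathcal R$ with $\|u-u^0\|=o(s^{d/2})$. Let $y=Gu$ and $\Gamma=\{|y|=\varepsilon\}$.

We claim that, for small $\varepsilon$, each point of $\Gamma$ is the center of a ball of radius less than $\kappa s$ whose boundary misses $\Gamma$. Suppose this fails at points $x_\varepsilon$ along a subsequence. By (2), a further subsequence of the functions $X\mapsto y(x_\varepsilon+sX)/\varepsilon$ converges locally in $C^1$ on $\{|X|<\kappa\}$. Since $\|D^2(y-y^0)\|=o(s^{d/2})$, the limit is the sum of $\beta\sum_i\cos(X_i+\theta_i)$ and an affine function. Its critical points are isolated. But $\nabla y=0$ on $\Gamma$, so the limit has a critical point on every sphere $|X|=t<\kappa$. This contradiction proves the claim.

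Cover $\Gamma$ by finitely many such open balls $Q_i$, none of which contains another. If two of them meet, then so do their boundaries. A segment between two points outside $\bigcup Q_i$ can therefore be rerouted along the spheres. It follows that $\Omega\setminus\bigcup Q_i$ and all $\partial Q_i$ lie in one component $\Omega_0$ of $\Omega\setminus\Gamma$. This component contains the boundary layer of width $\kappa s$, so $|\Omega_0|\ge cs$.

Fix $\nu$. Since $u$ is rigid, the convex set $\{G(v,u^{-\nu})\mid v\in U^\nu_{ad}\}$ misses the open $\varepsilon$-ball of $C_0(\Omega)$. Separation gives a nonzero $\mu\in\mathcal N(y)$ with $(G\mu,v-u^\nu)\ge0$ for all $v\in U^\nu_{ad}$. Thus $u^\nu\in\{l_\nu,r_\nu\}$ a.e. on $B_\nu\cap\{G\mu\ne0\}$.

The function $G\mu$ is harmonic in $\Omega_0$. If it vanished there, its flux through $\partial Q_i$ would give $\mu(Q_i)=0$ for all $i$. As $\mu$ has only one sign on each $Q_i$, this would imply $\mu=0$. Hence $G\mu\ne0$ a.e. in $\Omega_0$. Since $\nu$ was arbitrary, $|u|\ge m$ a.e. in $\Omega_0$. Therefore $\|u-u^0\|^2\ge cs$, contrary to our assumption. □

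**Corollary 1** *Let (A1) hold and $\varepsilon\le\varepsilon_0$.*

*(a) Hypothesis (H10) fails for every discretization of the type described in Section 2.*

*(b) If $J^1(Gu,u^1)$ is strictly convex in $u^1$, then both $\mathcal K\cap\mathcal E$ and $\mathcal K\setminus\mathcal E$ are dense in $\mathcal K$. In particular, $\mathcal E$ is not closed, and it is not the set of strong accumulation points of any sequence of sets.*

*Proof.* Let $u\in\mathcal K$ be strict and $0\ne\phi\in C_c^\infty(B_1\setminus L)$. For small $|t|$ the controls $u+t\Delta\phi$ lie in $\mathcal K$ and differ only in their first component. In case (b), at most one of them is an equilibrium. Together with Proposition 1 this proves (b), since sets of accumulation points are closed.

For (a), let $v=u^1+t\Delta\phi$ with a small $t\ne0$, and put $\zeta=v-u^1$. Choose rigid controls $u_k\to u$. Since $0$ is a Slater point, there are $u_{k,h}\in\mathcal F_h$ with $u_{k,h}\to u_k$ as $h\to0$. Weak accumulation points of elements of $X^1_h(u_{k,h}^{-1})$ lie in $X^1(u_k^{-1})=\{u_k^1\}$. A diagonal argument therefore gives $u_h\in\mathcal F_h$ with $u_h\to u$ and
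$$\max\{(\zeta,v_h-u^1)\mid v_h\in X_h^1(u_h^{-1})\}\to0.$$
As $(\zeta,v-u^1)>0$, no such $v_h$ can converge to $v$. □

Both state bounds are needed. Under the single constraint $y\le\varepsilon$, a player can always lower his control, so the only rigid control is $(l_1,\dots,l_N)$. In particular, Corollary 1 does not concern the numerical examples of Dreves (2016).

## 4. Limits of KKT points and of discrete equilibria

Rigid controls violate the constraint qualifications of all players. One might therefore hope to obtain a small solution set by requiring Lagrange multipliers, or by accepting only limits of discrete equilibria. We show that neither succeeds for an open set of targets.

We no longer assume (A1), and we consider
$$J^\nu(y,u^\nu)=\frac12\|y-z^\nu\|^2+\frac{\alpha_\nu}2\|u^\nu\|^2,\qquad z^\nu\in C(\bar\Omega),\quad\alpha_\nu>0.$$
The discrete objectives have the same form, with targets $z_h^\nu\to z^\nu$ in $L^2(\Omega)$. The set of exact discrete equilibria is denoted by $\mathcal E_h$. Our assumption is:

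**(A2)** For $j=1,2$ there are an open ball $D_j\Subset B_j$ and a point $x_j\in D_j$ such that $z^j(x_j)\,z^j<0$ on $\partial D_j$.

For example, $z^j(x)=|x-x_j|^2-\rho^2$ with $x_j\in B_j$ and small $\rho>0$ satisfies (A2).

Let $P_\nu$ be the projection onto $[l_\nu,r_\nu]$. We call $u\in\mathcal F$ with state $y$ a *KKT point* if there are $\mu^\nu\in\mathcal N(y)$ with
$$u^\nu=P_\nu\big(-G(y-z^\nu+\mu^\nu)/\alpha_\nu\big)\quad\text{in }B_\nu\qquad\forall\nu.$$
By convexity, KKT points are equilibria.

To construct such points, we use the parametrization by prices from Nabetani, Tseng and Fukushima (2011). For $q=(q^\nu)$ with $q^\nu\in L^2(B_\nu)$, let $u[q]$ be the unique minimizer on $\mathcal F$ of
$$\frac12\|Gu\|^2+\sum_\nu\Big(\frac{\alpha_\nu}2\|u^\nu\|^2-(z^\nu,Gu^\nu)+(q^\nu,u^\nu)\Big).\tag{5}$$
By the Slater condition, $u\in\mathcal F$ equals $u[q]$ if and only if there is a $\mu\in\mathcal N(y)$ such that, for all $\nu$,
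$$u^\nu=P_\nu(-p^\nu/\alpha_\nu),\qquad p^\nu=G(y-z^\nu+\mu)+q^\nu\quad\text{in }B_\nu.\tag{6}$$
The control $\bar u:=u[0]$ is the variational equilibrium, and we write $\bar y,\bar p^\nu,\bar\mu$ for the associated quantities. If $q^\nu=G\sigma^\nu$ with $\sigma^\nu\in\mathcal N(Gu[q])$ for all $\nu$, then $u[q]$ is a KKT point with multipliers $\mu+\sigma^\nu$.

Lemma 1 gives no control on the exceptional sets $E_k$. We therefore need stability under convergence in measure.

**Lemma 4** *If $q_k\to q$ in measure, then $u[q_k]\to u[q]$ in $L^2$, and any corresponding multipliers $\mu_k$ are bounded.*

*Proof.* Let $u_k=u[q_k]$, $y_k=Gu_k$ and $E_k=\{|q_k-q|>1\}$. By (6), $p_k^\nu u_k^\nu\le0$. Integration over $B_\nu\setminus E_k$ and summation over $\nu$ give
$$\langle\mu_k,y_k-G(\chi_{E_k}u_k)\rangle\le C.$$
Since $|E_k|\to0$, the left-hand side is at least $(\varepsilon-o(1))|\mu_k|(\Omega)$. So the $\mu_k$ are bounded.

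Every subsequence has a further subsequence along which $\mu_k$ converges weak* and $u_k$ converges weakly. Then $y_k$ converges uniformly and $p_k^\nu$ converges in measure. By (6), the uniformly bounded controls $u_k$ converge in measure, hence in $L^2$. The limit satisfies (6) for $q$ and thus equals $u[q]$. □

The next lemma shows that a bound which is nearly active on a ball is exactly active on a smaller ball. Its proof is a local energy argument of De Giorgi type. For related compact support results in fourth order problems, see Bernis (1982).

**Lemma 5** *Let $A\Subset B_j$ be a ball on which $z^j\ge2c>0$. There is a $\delta>0$ such that the following holds for all $\varepsilon\le c$. Let $u\in\mathcal F$, $y=Gu$, $\mu\in\mathcal N(y)$ and $p\in L^2(A)$ satisfy*
$$-\Delta p=y-z^j+\mu,\quad u=P_j(-p/\alpha_j)\quad\text{in }A,\qquad\int_A(|pu|+\varepsilon-y)\,dx\le\delta.$$
*Then $y=\varepsilon$ and $\mu=(z^j-y)\,dx$ in the concentric ball of half the radius. The symmetric statement holds for $z^j\le-2c$ and the lower bound.*

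*Proof.* Put $w=\varepsilon-y\ge0$, so that $\Delta w=u$. The projection formula implies
$$pu\le0,\qquad\alpha_ju^2\le|pu|,\qquad|p|\le\alpha_j|u|+|pu|/m.\tag{7}$$
Let $0\le\eta\in C_c^\infty(A)$. By mollification, the equation for $p$ may be tested with $\eta w\in H^2(A)$. Since $w$ vanishes on the support of $\mu^+$,
$$\int p\,\Delta(\eta w)\,dx=\int\eta w(z^j-y)\,dx-\int\eta w\,d\mu\ge c\int\eta w\,dx.$$
Expanding the Laplacian gives
$$\int\eta\,(|pu|+cw)\,dx\le\int|p|\big(2|\nabla\eta||\nabla w|+w|\Delta\eta|\big)\,dx.\tag{8}$$

Let $A_n$ be the concentric ball with $(1+2^{-n})/2$ times the radius of $A$, and let $A_n'$ be the ball halfway between $A_{n+1}$ and $A_n$. Set $I_n=\int_{A_n}(|pu|+w)\,dx$. We take $\delta\le1$, so that $I_n\le1$. By (7) and $|u|\le M$,
$$\|u\|_{L^2(A_n)}\le CI_n^{1/2},\qquad\|u\|_{L^4(A_n)}\le CI_n^{1/4}.$$
Use (8) with a cutoff function between $A_{n+1}$ and $A_n'$. With (7) this yields
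$$I_{n+1}\le C^{n+1}\big(I_n^{1/2}\|w\|_{H^1(A_n')}+I_n\|w\|_{C^1(A_n')}\big).$$
From (2) we have $\|w\|_{H^2(A_n')}\le C^{n+1}I_n^{1/2}$ and $\|w\|_{C^1(A_n')}\le C^{n+1}I_n^{1/4}$. The Gagliardo–Nirenberg inequality gives
$$\|w\|_{H^1(A_n')}\le C\|w\|_{H^2(A_n')}^{\frac{d+2}{d+4}}\|w\|_{L^1(A_n')}^{\frac2{d+4}}\le C^{n+1}I_n^{\frac12+\frac1{d+4}}.$$
Altogether $I_{n+1}\le C^{n+1}I_n^{8/7}$, with $C$ independent of $\varepsilon$. If $I_0\le\delta$ is small enough, then $I_n\to0$. So $w=0$ in the ball of half the radius. There $u=0$, hence $p=0$, and the formula for $\mu$ follows. □

Let $\mathcal L$ be the set of all $u\in\mathcal F$ with $Gu=\bar y$ in some neighborhood of $\bar D_1\cup\bar D_2$.

**Theorem 2** *Consider the tracking objectives above, and let (A2) hold. For all sufficiently small $\varepsilon$ we have:*

*(a) Every $\hat u\in\mathcal L$ is a strong limit of KKT points of (1).*

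*(b) For every $\hat u\in\mathcal L$ there are $u_h\in\mathcal E_h$ with $u_h\to\hat u$ strongly as $h\to0$.*

*(c) The controls that are not equilibria are dense in $\mathcal L$.*

*Moreover,*
$$\limsup_{\varepsilon\to0}\ \sup_{u\in\mathcal F}\operatorname{dist}(u,\mathcal L)\le2M|D_1\cup D_2|^{1/2}.\tag{9}$$

*Proof.* We write $z$ for the function equal to $z^j$ on $B_j$, $j=1,2$, and we put $\Gamma:=\partial D_1\cup\partial D_2\cup\{x_1,x_2\}$.

*Step 1: the variational equilibrium.* As $\varepsilon\to0$ we have $G\bar u\to0$, hence $\bar u\rightharpoonup0$. By (6),
$$\sum_\nu\int_{B_\nu}|\bar p^\nu\bar u^\nu|\,dx=-\|\bar y\|^2-\langle\bar\mu,\bar y\rangle+\sum_\nu(Gz^\nu,\bar u^\nu)\le\sum_\nu(Gz^\nu,\bar u^\nu)\to0.$$
Apply Lemma 5 to finitely many balls whose concentric halves cover $\Gamma$. We obtain $c>0$, $\varepsilon_1\in(0,c]$ and an open neighborhood $V\Subset B_1\cup B_2$ of $\Gamma$ such that, for all $\varepsilon\le\varepsilon_1$,
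$$|z|\ge2c,\qquad\bar y=\varepsilon\operatorname{sign}z,\qquad\bar u=0\qquad\text{in }V.\tag{10}$$

*Step 2: the prices.* Fix $\varepsilon\le\varepsilon_1$ and $\hat u\in\mathcal L$ with state $\hat y$. Choose concentric balls $D_j\Subset D_j'\Subset D_j''\Subset B_j$ with $\hat y=\bar y$ on $D_j''$. The restriction $\hat\mu$ of $\bar\mu$ to $D_1''\cup D_2''$ lies in $\mathcal N(\hat y)$. Let $\hat p^j=\bar p^j$ on $D_j''$, and let $\hat p^\nu=-\alpha_\nu\hat u^\nu$ on all remaining parts of the regions. Define
$$q^\nu:=\hat p^\nu-G(\hat y-z^\nu+\hat\mu).$$
Then $\hat u=u[q]$ by (6), and $q^j$ is harmonic in $D_j''$.

Fix an open neighborhood $V'\Subset V\cap(D_1'\cup D_2')$ of $\Gamma$. For each player $\nu$ choose $j\in\{1,2\}\setminus\{\nu\}$ and a ball $O\Subset V'\cap D_j$ around $x_j$. We apply Lemma 1 to $q^\nu$ on $B_\nu$. For $\nu\ge3$ we take $W=\Omega$. For $\nu\le2$ we take $W=\Omega\setminus\overline{D'_\nu}$ and $\tau=-\Delta(\xi q^\nu)$, where $\xi\in C_c^\infty(D_\nu'')$ equals $1$ near $\overline{D_\nu'}$. This gives $\sigma_k^\nu\in C_c^\infty(O)$ with
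$$G\sigma_k^\nu\to q^\nu\ \text{ in measure on }B_\nu,\quad\text{and also in }L^2(D'_\nu)\text{ if }\nu\le2.\tag{11}$$

Take the part of $\sigma_k^\nu$ whose sign is opposite to that of $z(x_j)$, and sweep it onto $\partial D_j$ by harmonic measure. This does not change $G\sigma_k^\nu$ outside $\bar D_j$. By (A2), the new measure has the sign of $z$ everywhere. After a weak* approximation we may assume that
$$\sigma_k^\nu=\sum_ic_i^\nu\delta_{a_i}$$
is a finite sum, with $a_i\in V'$ and $c_i^\nu z(a_i)\ge0$, that it is supported in $B_j$, and that (11) still holds. The points and coefficients depend on $k$.

Choose closed balls $K_i\subset V'$ around the $a_i$. Let $\Sigma_k$ be the set of all tuples $\sigma^\nu=\sum_ic_i^\nu\pi_i$, where $\pi_i$ is a probability measure on $K_i$. The map $x\mapsto G\delta_x$ is continuous into $L^2(\Omega)$. Hence, if the balls are small enough, (11) holds for every choice of $\sigma_k\in\Sigma_k$.

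*Step 3: proof of (a).* Choose any $\sigma_k\in\Sigma_k$. Let $u_k=u[G\sigma_k]$, with state $y_k$ and any multiplier $\mu_k$. By Lemma 4 and (11), $u_k\to\hat u$ and $p_k^j$ is bounded in $L^2(D_j')$ for $j=1,2$. Since $\sigma_k^j$ is supported outside $B_j$, we have $-\Delta p_k^j=y_k-z^j+\mu_k$ in $B_j$. By (10),
$$\int_{V\cap D_j'}\big(|p_k^ju_k|+|y_k-\varepsilon\operatorname{sign}z|\big)\,dx\to0.$$
Lemma 5 and a finite covering of $\overline{V'}$ show that, for large $k$,
$$y_k=\varepsilon\operatorname{sign}z,\qquad\mu_k=(z-y_k)\,dx\qquad\text{in }V'.\tag{12}$$
Thus $\sigma_k^\nu\in\mathcal N(y_k)$, and $u_k$ is a KKT point. This proves (a).

All choices were arbitrary. Hence there is a $k_0$ such that (12) holds for all $k\ge k_0$, all elements of $\Sigma_k$ and all multipliers. For the same reason,
$$\rho_k:=\sup_{\sigma\in\Sigma_k}\|u[G\sigma]-\hat u\|\to0.$$

*Step 4: proof of (b).* The discrete prices have to sit at active nodes, which in turn depend on the prices. We resolve this by a fixed point argument.

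Fix $k\ge k_0$, and let $h$ be so small that each $K_i$ contains a node. Let $s_i$ be the sign of $z$ on $K_i$. Let $\Pi_h$ be the set of tuples $\pi=(\pi_i)$ of probability measures on the nodes in $K_i$. For $\pi\in\Pi_h$, with associated $\sigma\in\Sigma_k$, minimize on $\mathcal F_h$ the discrete version of (5) with $q^\nu=G_h\sigma^\nu$. By strong convexity, the optimal state $y_h(\pi)$ depends continuously on $\pi$.

Assign to $\pi$ all $\pi'\in\Pi_h$ such that each $\pi_i'$ is concentrated on those nodes in $K_i$ at which $s_iy_h(\pi)$ is largest. This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\pi_h$. Let $\sigma_h,u_h,y_h$ be the associated quantities. There is a nodal multiplier $\mu_h\in\mathcal N(y_h)$ such that
$$(\alpha_\nu u_h^\nu+p_h^\nu,v-u_h^\nu)\ge0\quad\forall v\in U^\nu_{ad,h},\qquad p_h^\nu:=G_h(y_h-z_h^\nu+\mu_h+\sigma_h^\nu).\tag{13}$$
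Taking $v=0$ and summing over $\nu$ shows that $\varepsilon|\mu_h|(\Omega)$ is bounded independently of $h$.

Every sequence $h\to0$ thus has a subsequence along which $\pi_h\to\pi$ and $\mu_h\to\mu$ weak*, and $u_h\rightharpoonup u$. Then $y_h$ converges uniformly and $p_h^\nu$ converges in $L^2(\Omega)$. By (13), $u_h^\nu$ is the $L^2$-projection of $-p_h^\nu/\alpha_\nu$ onto $U^\nu_{ad,h}$. Mosco convergence implies strong convergence of these projections. So $u_h\to u$, and $(u,\mu)$ satisfies (6) with $q=G\sigma$ for some $\sigma\in\Sigma_k$. In particular, $\|u-\hat u\|\le\rho_k$.

By (12), $s_i\mu\ge c\,dx$ on $K_i$. Test with a nonnegative bump function supported in $K_i$. It follows that, eventually, $s_i\mu_h$ has positive mass at some node in $K_i$. At this node $s_iy_h=\varepsilon$. By the fixed point property, $s_iy_h=\varepsilon$ on the whole support of $\pi_{h,i}$. Hence $\mu_h+\sigma_h^\nu\in\mathcal N(y_h)$, so (13) is the KKT system of the discrete game and $u_h\in\mathcal E_h$.

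We have shown that $\limsup_{h\to0}\operatorname{dist}(\hat u,\mathcal E_h)\le\rho_k$. Letting $k\to\infty$ proves (b).

*Step 5: proof of (c) and (9).* Let $\phi\ge0$ be a nonzero test function supported in a ball in $(V\cap D_1'')\setminus\bar D_1$. By (10), for small $t\ge0$ the states $\hat y-t\phi\operatorname{sign}z$ belong to controls in $\mathcal L$. These differ only in their first component, so at most one of them is an equilibrium. This gives (c).

Fix $\xi\in C_c^\infty(D_1\cup D_2\cup V)$ with $0\le\xi\le1$ and $\xi=1$ near $\bar D_1\cup\bar D_2$. For $u\in\mathcal F$ and $t\in(0,1)$, the state $\xi\bar y+(1-t)(1-\xi)Gu$ satisfies the state constraint. By (3), its control is
$$\xi\bar u+(1-t)(1-\xi)u+O(\sqrt\varepsilon).$$
The last term is supported in $V$, where $\bar u=0$. For $t=C\sqrt\varepsilon$ with a suitable $C$, this control therefore lies in $\mathcal L$. Its distance from $u$ is at most $2M|\operatorname{supp}\xi|^{1/2}+O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ and then shrinking the support of $\xi$ proves (9). □

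For generic targets that change sign, the two balls can be taken arbitrarily small. Let $\mathcal Z_j$ be the open set of functions in $C(\bar\Omega)$ that take both signs on some component of $B_j$.

**Corollary 2** *For all $(z^1,z^2)$ in a dense $G_\delta$ subset of $\mathcal Z_1\times\mathcal Z_2$, and for arbitrary continuous targets of the other players,*
$$\lim_{\varepsilon\to0}\ \sup_{u\in\mathcal F}\ \limsup_{h\to0}\ \operatorname{dist}(u,\mathcal E_h)=0.$$

*Proof.* The pairs that satisfy (A2) with balls of radius less than $1/n$ form an open set. This set is dense. Indeed, each $z^j\in\mathcal Z_j$ has a zero $x_j\in B_j$, and a uniformly small change makes $z^j$ equal to $|x-x_j|^2-\rho^2$ on a ball of small radius $2\rho$. On the intersection of these sets over $n$, the assertion follows from Theorem 2(b) and (9). □

## 5. Conclusion

We studied Poisson control games with disjoint control regions and a narrow two-sided state constraint. If two players share a flat interface, the equilibria fill the feasible set up to the distance $O(\varepsilon^{d/4})$, whatever the objectives are. For tracking objectives satisfying (A2), KKT points and exact finite element equilibria show the same behavior outside two balls. We have not proved this second statement without (A2), and we make no claim about which discrete equilibrium a particular algorithm finds.

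For these problems, an exact solution of the discrete KKT system together with strong convergence under mesh refinement does not show that the limit is an equilibrium. Further information is needed, such as a common multiplier or a mesh-independent bound on the individual multipliers.
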